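# Bayesian Social Learning from Average Ratings: The Value of the Order of Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract**

Review sites condense the history of a product into an average rating, which hides both the order of the reviews and the prices their authors paid. We determine what this costs a market of fully Bayesian consumers who learn a continuous quality and select themselves into buying. The answer depends on a coefficient $s$ that compares the effects of reputation and of quality on the next review. If consumer types have a strictly increasing failure rate, then $s<1$, the market's estimate is asymptotically normal, and the counts of likes and dislikes retain exactly the fraction $1-s^2$ of the information in the ordered history. We obtain the corresponding law for average star ratings and, under a bound on selection, for histograms. If types are exponential, then $s=1$ and all products converge to the same rating. Consumers learn nonetheless, from the vanishing fluctuations of the rating, but their cumulative squared error grows like an explicit multiple of $\sqrt n$ instead of $\log n$. Finally, when $s<1$, a seller who raises her price with her reputation increases $s$ and slows learning from the average.

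## 1 Introduction

The meaning of a review depends on when it was written. A product with a good reputation attracts buyers who care little for it, so their praise is strong evidence of quality. Ifrach, Maglaras, and Scarsini (2013), henceforth IMS, make this precise: with log-concave disturbances, a like followed by a dislike is better news than the same reviews in reverse order. They also point out that most shoppers look only at aggregates, from which the order has been erased. For two quality levels and a low, fixed price, they show that counts suffice for learning. They set aside the case of changing, unobserved prices (their footnote 5).

This paper asks how much information the order carries. We keep the preferences and the review mechanism of IMS, and allow a continuous quality, any number of stars, and a price that responds to reputation. A consumer who sees only the average must integrate over every sequence of reviews, beliefs, and prices that could have produced it. His likelihood is thus determined by the inferences of all his predecessors.

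Our first result solves this problem asymptotically. Let $\alpha$ be the rate at which the expected review rises with quality, let $\beta$ be the rate at which it falls with reputation, and put $s=\beta/\alpha$. When types have a strictly increasing failure rate, Theorem 3.2 shows that each review adds

$$(1-s^2)\,\alpha^2/\sigma^2$$

to the precision of the market's estimate, where $\sigma^2$ is the variance of a review. For likes and dislikes, the ordered history yields $\alpha^2/\sigma^2$. The order therefore carries the share $s^2$ of the information. Theorem 3.4 gives the corresponding formula for histograms, under an additional condition.

Second, we study exponential types, the case for which IMS derive their optimal pricing results. Here $s=1$, and the limiting rating does not depend on quality. Theorem 4.2 shows that the market learns anyway. The standardized deviation of the rating from its limit converges to the normal score of the product's quantile under a tilted prior. Learning is polynomially slower than with the ordered history, and we compute the exact constant.

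Third, we turn to pricing. Passing reputation through to the price raises $s$ toward one. In an example with uniform types, counts retain $3/4$ of the information at a fixed price and $7/16$ under myopic monopoly pricing. Corollary 5.2 gives the seller's revenue loss.

Social learning from actions goes back to Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), and Vives (1993) shows that it can be slow. For reviews, two papers are closest to ours, besides IMS and its published version (Ifrach, Maglaras, Scarsini, and Zseleva, 2019). Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) consider Bayesian consumers who see summary statistics of a product with two possible qualities. They prove learning when the ranges of review frequencies generated by the two qualities are separated, and they study its exponential speed. No such separation holds on a continuum, where nearby qualities generate overlapping ranges. Besbes and Scarsini (2018) allow a continuous quality. For consumers who see only the sample mean, they note that inference is intricate and analyze simple rules, one of which learns at the usual order of speed. We know of no earlier characterization of the speed of exact Bayesian learning of a continuous quality from an average of self-selected reviews.

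Crapis, Ifrach, Maglaras, and Scarsini (2017) and Carnehl, Stenzel, and Schmidt (2024) study pricing when consumers use simplified inference. Boursier, Perchet, and Scarsini (2022) give rates for Bayesian consumers who see the whole history. Baek, Dinev, and Lykouris (2024) study the order in which reviews are shown to consumers who read only a few.

Several of our tools are classical. If consumers simply inverted the long-run rating curve, their estimate would be a stochastic approximation, and the variance in Theorem 3.2 would follow as in Sacks (1958). The difficulty is to show that Bayesian consumers end up doing just that. For this we use a discrete version of the variational bound of Boué and Dupuis (1998). The exponential case uses a pairwise functional in the spirit of Glimm (1965), and its limit resembles the relation between order flow and asset value in Kyle (1985) and Back (1992).

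Section 2 describes the model. Sections 3 and 4 treat $s<1$ and $s=1$, and Section 5 discusses pricing. Proofs are in the Appendix.

### Notation

For a random variable $X$, we write $F_X$, $\bar F_X$, $f_X$, and $\lambda_X=f_X/\bar F_X$ for its distribution function, survival function, density, and failure rate. The standard normal distribution function and density are $\Phi$ and $\varphi$. The centered normal density with covariance $\Sigma$ is $\mathcal N_\Sigma$.

## 2 The model

A monopolist sells a product whose quality $Q$ has a continuous, positive density on $[L,H]$. Neither she nor the consumers observe $Q$. Consumers arrive one at a time, each with a private type $\Theta$. Buying at price $p$ gives utility

$$V=\Theta+Q+\varepsilon-p,$$

and not buying gives zero. The disturbance $\varepsilon$ has mean zero and is realized after purchase. Types and disturbances form two i.i.d. sequences, independent of each other and of $Q$.

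A buyer's review is the number of thresholds $c_1<\dots<c_K$ that $V$ reaches. The likes and dislikes of IMS correspond to $K=1$ and $c_1=0$. Consumers who do not buy leave no trace, so we count time in reviews and call the $n$-th review $R_n$. After $n$ reviews the platform displays one of the following:

- the *ordered history* $(R_1,\dots,R_n)$;
- the *average*, that is, $n$ and $U_n=Y_1+\dots+Y_n$ with $Y_t=R_t$;
- the *histogram*, that is, $n$ and $U_n=Y_1+\dots+Y_n$ with $Y_t=(\mathbb 1_{\{R_t\ge i\}})_{i=1}^K$.

Let $m_n$, the *reputation*, be the conditional expectation of $Q$ given the display, and let

$$e_n:=\mathsf E[(Q-m_n)^2].$$

The seller charges $p(m_n)$. The rule $p(\cdot)$ is common knowledge, but past prices are not displayed. A consumer buys if and only if $\Theta\ge\theta(m_n)$, where $\theta(m):=p(m)-m$.

**Assumption 2.1.** (a) The density $f_\varepsilon$ is positive and smooth, with bounded derivatives.

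(b) The support of $\Theta$ is an interval, and $f_\Theta$ is positive and smooth in its interior. The rule $p$ is smooth, $0\le p'<1$, and $\theta(m)$ lies in that interior for all $m\in[L,H]$.

Let $G(r,q,m)$ be the probability that a buyer writes review $r$ when the quality is $q$ and the reputation is $m$. It is smooth and positive. The law of the first $n$ reviews determines the function $m_n$, which determines the law of $R_{n+1}$. The process is therefore uniquely defined.

**Remark 2.2** (Unobserved arrivals). A consumer with a diffuse prior on his position in the queue holds exactly these beliefs. Given $Q$, the expected number of arrivals who see a display is its probability divided by $\bar F_\Theta(\theta(m_n))$. This divisor does not involve $Q$.

Let $\Psi(v)$ be the mean of $Y$ when $V=v+\varepsilon$. Each coordinate of $\Psi$ has a positive derivative. The mean of the next $Y$ is

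$$a(q,m):=\mathsf E[\Psi(\Theta+q-p(m))\mid\Theta\ge\theta(m)].$$

Define

$$g(q):=a(q,q),\qquad \alpha(q):=\partial_qa(q,m)|_{m=q},\qquad \beta(q):=-\partial_ma(q,m)|_{m=q}.$$

Thus $g$ is the long-run rating of a product of known quality, and its slope is $\gamma:=\alpha-\beta$. Let $\Omega(q)$ be the covariance of $Y$ under $G(\cdot,q,q)$. For the average we write $\sigma^2$ in place of $\Omega$ and call $s:=\beta/\alpha$ the *selection coefficient*.

**Proposition 2.3.** *Under Assumption 2.1, every coordinate of $a$ satisfies $\partial_qa>0>\partial_ma$. Coordinate by coordinate, with $\theta=\theta(q)$,*

$$\frac\beta\alpha=p'+(1-p')s_0,\qquad s_0:=\frac{\mathsf E[\Psi'(\Theta-\theta)\,\lambda_\Theta(\theta)/\lambda_\Theta(\Theta)\mid\Theta\ge\theta]}{\mathsf E[\Psi'(\Theta-\theta)\mid\Theta\ge\theta]}.\tag{2.1}$$

*In particular, if $\lambda_\Theta$ is strictly increasing, then $0<\beta<\alpha$.*

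## 3 Asymptotic learning and the value of the order

Assumption 2.1 holds throughout this section. The benchmark is the Fisher information of a review written at a known reputation,

$$I(q):=\sum_{r=0}^K\frac{(\partial_qG(r,q,m))^2}{G(r,q,m)}\Big|_{m=q}.$$

For $K=1$ it equals $\alpha^2/\sigma^2$.

**Proposition 3.1.** *If the ordered history is displayed, then $ne_n\to\mathsf E[1/I(Q)]$.*

We now state the main result. The inverse $g^{-1}$ is extended by the values $L$ and $H$ outside the range of $g$.

**Theorem 3.2.** *Suppose that $\lambda_\Theta$ is strictly increasing and the average is displayed. Let*

$$J:=(1-s^2)\,\frac{\alpha^2}{\sigma^2}.\tag{3.1}$$

*(a) $m_n\to Q$ with probability 1.*

*(b) $\big(Q,\sqrt{nJ(Q)}\,(m_n-Q)\big)$ converges in law to $(Q,N)$, where $N$ is standard normal and independent of $Q$.*

*(c) $n\mathsf E[w(Q)(Q-m_n)^2]\to\mathsf E[w(Q)/J(Q)]$ for every continuous $w$. In particular, $ne_n\to\mathsf E[1/J(Q)]$.*

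*(d) $n\mathsf E[(m_n-g^{-1}(U_n/n))^2]\to0$.*

Two forces produce the factor $1-s^2$. Selection flattens the rating curve, whose slope is $(1-s)\alpha$. If reviews were independent draws from their long-run law, only the fraction $(1-s)^2$ would survive. But selection also corrects mistakes, because an overrated product disappoints more of its buyers (Proposition 4.2 of IMS). This feedback restores a factor $(1+s)/(1-s)$.

Part (d) shows that the full Bayesian calculation is eventually unnecessary. To first order, it amounts to reading quality off the rating curve.

**Remark 3.3** (Stronger selection). Some restriction on types is needed. Let $K=1$ and let $\lambda_\Theta$ be strictly decreasing, so that $g$ is strictly decreasing by (2.1). If we run the market at all qualities with common uniform random numbers, the counts stay ordered, because $\partial_qa>0$ and steps are 0 or 1. Hence $\mathsf E[U_n/n\mid Q=q]$ is nondecreasing in $q$. Its $L^1$ distance from $g$ is at most a constant times $n^{-1}\sum_{t<n}\sqrt{e_t}$, so $e_n$ cannot tend to zero.

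For the histogram, $\alpha$ and $\beta$ are vectors. Write $\langle x,y\rangle:=x^\top\Omega^{-1}y$ and $\|x\|^2:=\langle x,x\rangle$, and define

$$J:=\tfrac12\big(\|\alpha\|^2-\|\beta\|^2+\|\alpha-\beta\|\,\|\alpha+\beta\|\big).\tag{3.2}$$

In dimension one this reduces to (3.1).

**Theorem 3.4.** *Suppose that $\lambda_\Theta$ is strictly increasing, the histogram is displayed, and at every quality*

$$\langle\alpha,\beta\rangle>0\quad\text{and}\quad4\|\beta\|^2\|\alpha-\beta\|<J\|\alpha+\beta\|.\tag{3.3}$$

*Then parts (a)–(c) of Theorem 3.2 hold with $J$ given by (3.2). Moreover,*

$$J=\max_{w\ne0}\frac{(w\cdot\alpha)^2-(w\cdot\beta)^2}{w^\top\Omega w}.\tag{3.4}$$

The ratio in (3.4) is expression (3.1) for an average in which the $i$-th star counts for $w_i$ points. The rate of the histogram is thus obtained by optimizing the scoring of stars at each quality.

Condition (3.3) holds whenever $\beta=s\alpha$ with $0<s<1$, and hence near any such configuration. It also holds whenever $\langle\alpha,\beta\rangle>0$ and $\|\beta\|\le\|\alpha\|/2$ (Lemma A.2). We do not know whether it can be removed.

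## 4 Learning when all ratings have the same limit

In this section the following replaces Assumption 2.1(b).

**Assumption 4.1.** Types are exponential with mean $1/\lambda$. The price after $n$ reviews is any function of the display that is at least $m_n$.

The restriction on prices is mild, since everyone already buys at price $m_n$. By lack of memory, a buyer's expected surplus is exponential at any such price. Hence $G$ depends only on $r$ and $q-m$, and

$$a(q,m)=A(q-m),\qquad A(x):=\mathsf E[\Psi(\Theta+x)].$$

Reviews now measure only surprise. The quantities $g=A(0)$, $\alpha=\beta=A'(0)$, and $\sigma$ are constants.

Proposition 3.1 and its proof remain valid, so with the ordered history $\sum_{t<n}e_t$ is of order $\log n$. The average, however, converges to $g$ whatever the quality. Define

$$\kappa:=\frac{A''(0)}{2A'(0)},\qquad \tilde F(q):=\frac{\mathsf E[e^{-\kappa Q}\mathbb 1_{\{Q\le q\}}]}{\mathsf E[e^{-\kappa Q}]},\qquad Z(q):=\Phi^{-1}(\tilde F(q)).$$

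**Theorem 4.2.** *Under Assumptions 2.1(a) and 4.1, if the average is displayed, then*

$$\frac{U_n-ng}{\sigma\sqrt n}\to Z(Q)\quad\text{in }L^2.\tag{4.1}$$

*Consequently $e_n\to0$. Moreover,*

$$\frac1{\sqrt n}\sum_{t<n}e_t\to c^*:=\frac\sigma\alpha\,\mathsf E[e^{-\kappa Q}]\int_L^He^{\kappa q}\varphi(Z(q))\,\mathrm dq>0.\tag{4.2}$$

With independent reviews, the left side of (4.1) would be pure sampling noise. Here it has the same order of magnitude, but it becomes a function of quality. Among products with the same rating, the better ones exceed expectations and rise, while the worse ones fall. Noise spreads the ratings out, and this mechanism sorts them.

The rating therefore grades on a curve. Unlike in Theorem 3.2(d), the prior never washes out of the map from ratings to qualities. Averaged over the first $n$ reviews, the mean squared error is of order $n^{-1/2}$, and no pricing policy allowed by Assumption 4.1 changes it.

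## 5 Pricing

IMS study how the level of the price affects learning from the ordered history. With an average, the slope matters too. By (2.1), the share retained in (3.1) is

$$1-s^2=1-\big(s_0+(1-s_0)p'\big)^2.$$

The quantities $s_0$, $\alpha$, $\sigma$, and $I$ at $q$ depend on the pricing rule only through $p(q)$. Suppose that $\lambda_\Theta$ is strictly increasing. Among rules that charge the same price at $q$, greater pass-through $p'(q)$ leaves $I(q)$ unchanged and strictly lowers $J(q)$. As pass-through approaches one, $J(q)$ tends to zero.

**Example 5.1.** Let $K=1$, $c_1=0$, and $[L,H]\subset(0,1)$. Let $\Theta$ be uniform on $[0,1]$, and let $f_\varepsilon$ be constant on $[-1,0]$. Then

$$s_0=\mathsf E\Big[\frac{1-\Theta}{1-\theta}\,\Big|\,\Theta\ge\theta\Big]=\frac12.$$

Any fixed price in $(H,1+L)$ gives $J/I=3/4$. The myopic price $p(m)=(1+m)/2$ gives $s=3/4$ and $J/I=7/16$. More than half of the information is then in the order.

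Finally, consider the revenue of a myopic seller. Let $W(m):=\max_pp\bar F_\Theta(p-m)$. If $\lambda_\Theta$ is strictly increasing and the optimal cutoffs are interior, the maximizer solves $p\lambda_\Theta(p-m)=1$ and satisfies Assumption 2.1(b).

On average, $1/\bar F_\Theta(\theta(m_t))$ consumers face the reputation $m_t$. Relative to a market in which $Q$ is public, the expected revenue lost up to the $n$-th review is therefore

$$\mathcal L_n:=\sum_{t<n}\mathsf E\left[\frac{W(Q)-W(m_t)}{\bar F_\Theta(\theta(m_t))}\right].$$

**Corollary 5.2.** *Let the seller price myopically and let the average be displayed.*

*(a) Under the hypotheses of Theorem 3.2,*

$$\frac{\mathcal L_n}{\log n}\to\mathsf E\left[\frac{1-p'(Q)}{2p(Q)J(Q)}\right].$$

*(b) With exponential types and $\lambda H\le1$, we have $\mathcal L_n/\sqrt n\to\lambda c^*/2$.*

*In both cases $\mathcal L_n$ is of order $\log n$ if the ordered history is displayed instead.*

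We take the pricing rule as given and do not solve the forward-looking seller's problem.

## A Proofs

The letters $c,C$ denote positive constants that may change from line to line. For random variables, $\xi_n=O(r_n)$ means that every moment of $\xi_n/r_n$ is bounded uniformly in the time indices. Functions of quality written without an argument are evaluated at $Q$.

Let $\mathcal F_t$ be generated by $Q$ and the first $t$ reviews. Put

$$X_t:=U_t-tg(Q),\qquad D_t:=a(Q,m_t)-g(Q),\qquad \eta_{t+1}:=Y_{t+1}-a(Q,m_t).$$

Then $X_{t+1}-X_t=D_t+\eta_{t+1}$. The $\eta_t$ are bounded martingale differences, and the conditional covariance of $\eta_{t+1}$ differs from $\Omega$ by at most $C|Q-m_t|$.

### Proofs of Section 2

*Proof of Proposition 2.3.* Differentiation gives $\partial_qa=\mathsf E[\Psi'(\Theta+q-p)\mid\Theta\ge\theta]>0$ and

$$-\partial_ma=p'\,\partial_qa+(1-p')\lambda_\Theta(\theta)\big(a-\Psi(q-m)\big)>0.$$

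At $m=q$, integration by parts gives

$$a-\Psi(0)=\int_\theta^\infty\Psi'(x-\theta)\frac{\bar F_\Theta(x)}{\bar F_\Theta(\theta)}\,\mathrm dx=\mathsf E\Big[\frac{\Psi'(\Theta-\theta)}{\lambda_\Theta(\Theta)}\,\Big|\,\Theta\ge\theta\Big],$$

which yields (2.1). □

### Proofs of Section 3

*Proof of Proposition 3.1.* Use the vector $Y$ of the histogram. Every function of a review is affine in $Y$, so the score at $m=q$ is $\langle\alpha,Y-g\rangle$, and $I=\|\alpha\|^2$.

By Azuma's inequality, $M_n:=\sum_{t\le n}\eta_t=O(\sqrt n)$. Let $\check Q$ minimize $|U_n-\sum_{t<n}a(q,m_t)|$ over $q\in[L,H]$. Since $\partial_qa\ge c$, we have $cn|\check Q-Q|\le2|M_n|$. Now $\check Q$ is observable and conditional expectation contracts every $L^j$ norm, so $Q-m_n=O(n^{-1/2})$.

With $w:=\Omega^{-1}\alpha/I$, Taylor's formula gives

$$m_n+\frac1n\,w(m_n)\cdot\Big(U_n-\sum_{t<n}a(m_n,m_t)\Big)=Q+\frac{w(Q)\cdot M_n}n+O(1/n).$$

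The left side is observable and $w^\top\Omega w=1/I$. Hence $\limsup ne_n\le\mathsf E[1/I]$.

For the lower bound we use the van Trees argument (Gill and Levit, 1995). The score of the history is the martingale $S_n=\sum_{t<n}\partial_q\log G(R_{t+1},Q,m_t)$. For smooth $\psi$ vanishing at $L$ and $H$, integration by parts gives

$$\mathsf E\Big[(m_n-Q)\,\frac{\psi(Q)S_n+\psi'(Q)}{f_Q(Q)}\Big]=\int\psi.$$

By Cauchy–Schwarz, $\liminf ne_n\ge(\int\psi)^2/\int(\psi^2I/f_Q)$. Let $\psi\to f_Q/I$ in $L^2$. □

From now on the display is $(n,U_n)$. The next lemma also applies under Assumption 4.1.

**Lemma A.1.** *Fix a coordinate, and suppose that $g$ is nondecreasing in it. We can write $D_t=\omega(Q,m_t)(Q-m_t)$, where $\omega>0$ and, for some $\nu>0$,*

$$\partial_q(e^{\nu q}\omega)\ge c,\qquad\partial_q(e^{-\nu q}\omega)\le-c.\tag{A.1}$$

*Moreover, $X_n=O(\sqrt n)$.*

*Proof.* The function $\omega(q,m)=-\int_0^1\partial_ma(q,q+\tau(m-q))\,\mathrm d\tau$ is smooth and positive on a compact set. So (A.1) holds for large $\nu$.

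Let $\tau=n^{-1/2}$. Given $U_t$, the function

$$q\mapsto e^{\tau(U_t-tg(q))}e^{-\nu q}\omega(q,m_t)$$

is nonincreasing. Its conditional covariance with $Q$ is therefore nonpositive. Because $m_t$ is the conditional mean of $Q$, this says that $\mathsf E[e^{\tau X_t-\nu Q}D_t]\le0$.

Also $\mathsf E[e^{\tau(X_{t+1}-X_t)}\mid\mathcal F_t]\le1+\tau D_t+C/n$. Hence

$$\mathsf E[e^{\tau X_{t+1}-\nu Q}]\le(1+C/n)\,\mathsf E[e^{\tau X_t-\nu Q}],$$

and $\mathsf E[e^{\tau X_n}]\le C$. The same argument with $e^{-\tau X_t+\nu Q}$ gives $\mathsf E[e^{-\tau X_n}]\le C$. □

We prove Theorems 3.2 and 3.4 together, so let $\lambda_\Theta$ be strictly increasing. Every coordinate of $\gamma$ is then positive. Inverting one coordinate of $g$ at $U_n/n$ estimates $Q$ with error $O(n^{-1/2})$, by Lemma A.1. Therefore

$$Q-m_n=O(n^{-1/2}).\tag{A.2}$$

Since $\gamma$ and $\alpha+\beta$ have positive coordinates, they do not point in opposite directions, and so $J>0$. Define the following smooth functions of quality:

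$$2b+1:=\frac{\|\alpha+\beta\|}{\|\gamma\|},\qquad k:=\frac{\Omega^{-1}(\alpha+b\gamma)}J,\qquad B:=\beta k^\top,\qquad\Sigma:=\Omega-\frac{\beta\gamma^\top+\gamma\beta^\top}J.$$

Condition (3.3) reads

$$b>0,\qquad4\|\beta\|^2<(2b+1)J.\tag{A.3}$$

If $\beta=s\alpha$ with $0<s<1$, then $b=s/(1-s)$ and the second inequality is $4s^2<(1+s)^2$. Thus (A.3) always holds for the average.

**Lemma A.2.** *We have $k\cdot\gamma=1$, $k\cdot\beta=b$, $\Sigma k=\gamma/J$, and (3.4). If $b>0$, then $\tau^B:=\exp(B\log\tau)$ is bounded on $(0,1]$ and*

$$\Sigma=\int_0^1\tau^B\Omega(\tau^B)^\top\mathrm d\tau,$$

*so $\Sigma$ is positive definite. If $b>0$ and $\|\beta\|\le\|\alpha\|/2$, then (A.3) holds.*

*Proof.* Note that $2(\alpha+b\gamma)=(\alpha+\beta)+(2b+1)\gamma$ and $2J=\langle\gamma,\alpha+\beta\rangle+\|\gamma\|\|\alpha+\beta\|$. These give $k\cdot\gamma=1$ and $k\cdot(\alpha+\beta)=2b+1$. It follows that $k\cdot\beta=b$, $\Sigma k=\gamma/J$, and $k^\top\Omega k=(2b+1)/J$.

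For (3.4), let $x=\Omega w$. Twice the ratio in (3.4), minus $\langle\gamma,\alpha+\beta\rangle$, is the inner product of $\alpha+\beta$ with $2\langle x,\gamma\rangle x/\|x\|^2-\gamma$. The latter vector has norm $\|\gamma\|$, so the ratio is at most $J$. Equality holds at $w=k$.

Since $B^2=bB$, we have $\tau^B=\mathrm{Id}+(\tau^b-1)B/b$. Since $\Sigma+B\Sigma+\Sigma B^\top=\Omega$, the derivative of $\tau\cdot\tau^B\Sigma(\tau^B)^\top$ is $\tau^B\Omega(\tau^B)^\top$. This gives the integral formula.

Under the last hypothesis $\langle\alpha,\gamma\rangle>0$, so $(2b+1)J=\|\alpha+b\gamma\|^2>\|\alpha\|^2\ge4\|\beta\|^2$. □

Assume (A.3) and define

$$\zeta_n:=k\cdot X_n/\sqrt n,\qquad u_n:=\mathsf E[\zeta_n\mid U_n],\qquad u_0:=0.$$

Both sequences are $O(1)$. By (A.2) and $k\cdot\gamma=1$,

$$\zeta_n=k(m_n)\cdot\frac{U_n-ng(m_n)}{\sqrt n}+\sqrt n(m_n-Q)+O(n^{-1/2}).$$

Subtracting the conditional expectation given $U_n$, we obtain

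$$\sqrt n(m_n-Q)=\zeta_n-u_n+O(n^{-1/2}).\tag{A.4}$$

Thus $u_n$ is the correction that a Bayesian makes to a linear reading of the display. We will show that such a correction can be sustained only by strictly larger corrections in the past, and hence that $u_n\to0$.

Since $D_t=\beta(Q-m_t)+O(1/t)$, equation (A.4) gives

$$X_{t+1}=X_t-\frac{BX_t}t+\frac{\beta u_t}{\sqrt t}+\eta_{t+1}+O(1/t).$$

Put $\Lambda_t:=(t/n)^B$. Then $\Lambda_{t+1}=\Lambda_t(\mathrm{Id}+B/t+O(t^{-2}))$ and $\Lambda_t\beta=(t/n)^b\beta$. Summing the increments of $\Lambda_tX_t$ yields

$$\frac{X_n}{\sqrt n}=\sum_{t=1}^{n-1}\frac{\Lambda_t\eta_{t+1}}{\sqrt n}+\beta\int_0^1\tau^{b-1/2}u_{\lfloor\tau n\rfloor}\,\mathrm d\tau+O\Big(\frac{\log n}{\sqrt n}\Big).\tag{A.5}$$

Here the sum $n^{-1}\sum_t(t/n)^{b-1/2}u_t$ has been replaced by the integral, at a cost $O(n^{-1/2}\sum_tt^{-3/2})$.

The next lemma bounds the effect of past corrections on the law of $X_n$. Fix an interval $\mathcal A\subset[L,H]$ and write $\mathbb 1_{\mathcal A}$ for $\mathbb 1_{\{Q\in\mathcal A\}}$. Set

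$$\mathcal E_n:=2\int_0^1\mathsf E\big[\mathbb 1_{\mathcal A}\|\beta\|^2\tau^{2b}u^2_{\lfloor\tau^2n\rfloor}\big]\,\mathrm d\tau.$$

**Lemma A.3.** *Let $\phi(q,x)$, which may depend on $n$, be uniformly bounded together with its first three derivatives in $x$. Then*

$$\mathsf E[\mathbb 1_{\mathcal A}\,\phi(Q,X_n/\sqrt n)]\le\mathsf E\Big[\mathbb 1_{\mathcal A}\log\int e^{\phi(Q,x)}\mathcal N_\Sigma(x)\,\mathrm dx\Big]+\mathcal E_n+o(1).\tag{A.6}$$

*Proof.* We first postpone the corrections without changing their total effect. By a change of variable, the integral in (A.5) equals $\int_0^12\tau^{2b}u_{\lfloor\tau^2n\rfloor}\mathrm d\tau$. For $1\le t<n$ let

$$z_t:=n(t/n)^{-b}\int_{(t-1)/n}^{t/n}2\tau^{2b}u_{\lfloor\tau^2n\rfloor}\,\mathrm d\tau.$$

Then $z_t$ is $\mathcal F_t$-measurable and $O(1)$. By Jensen's inequality,

$$\frac1n\sum_tz_t^2\le4\int_0^1\tau^{2b}u^2_{\lfloor\tau^2n\rfloor}\,\mathrm d\tau.\tag{A.7}$$

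Define $x_1=0$ and $x_{t+1}=x_t+\Lambda_t(\eta_{t+1}/\sqrt n+\beta z_t/n)$. By (A.5), $x_n-X_n/\sqrt n\to0$ in $L^2$.

Let $\Omega_t:=\Lambda_t\Omega\Lambda_t^\top/n$. Let $e^{\phi_t}$ be the convolution of $e^{\phi(Q,\cdot)}$ with the centered normal law of covariance $\sum_{i=t}^{n-1}\Omega_i$. Then $\phi_n=\phi(Q,\cdot)$, and the first three derivatives of $\phi_t$ are uniformly bounded. With derivatives evaluated at $x_t$, Taylor's formula gives

$$\phi_t(x_t)=\phi_{t+1}(x_t)+\tfrac12\operatorname{tr}(\Omega_t\nabla^2\phi_{t+1})+\tfrac12\nabla\phi_{t+1}^\top\Omega_t\nabla\phi_{t+1}+O(n^{-3/2}),$$

$$\mathsf E[\phi_{t+1}(x_{t+1})\mid\mathcal F_t]=\phi_{t+1}(x_t)+\tfrac12\operatorname{tr}(\Omega_t\nabla^2\phi_{t+1})+\frac{z_t}n\nabla\phi_{t+1}^\top\Lambda_t\beta+O(n^{-1}t^{-1/2}).$$

Subtract, and apply $z\,w\cdot\beta-\frac12w^\top\Omega w\le\frac12\|\beta\|^2z^2$ with $w=\Lambda_t^\top\nabla\phi_{t+1}$. This gives

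$$\mathsf E[\phi_{t+1}(x_{t+1})\mid\mathcal F_t]-\phi_t(x_t)\le\frac{\|\beta\|^2z_t^2}{2n}+O(n^{-1}t^{-1/2}).$$

Multiply by $\mathbb 1_{\mathcal A}$, take expectations, and sum over $t$. The result follows from (A.7) and the uniform convergence of $\sum_t\Omega_t$ to $\Sigma$. □

To use Lemma A.3, we need $u_n$ to be close to a smooth function of $U_n/\sqrt n$.

**Lemma A.4.** *For each $\delta>0$ there are functions $h_n$, bounded together with their first three derivatives uniformly in $n$, such that*

$$\limsup_n\mathsf E[(u_n-h_n(U_n/\sqrt n))^2]\le\delta.$$

*Proof.* Let $\pi(q,y)$ be the joint density of $(Q,U_n)$, and $\pi(y)$ its marginal. For an integer vector $j$ put

$$\Delta_j:=\sum_y\int|\pi(q,y+j)-\pi(q,y)|\,\mathrm dq.$$

Fix $\rho\in(0,1/2)$ and let $\ell=\lfloor\rho n\rfloor$. Modify the process by drawing the last $\ell$ reviews independently from $G(\cdot,Q,Q)$. By the chain rule and (A.2), the relative entropy of the true law with respect to the modified one is at most $C\sum_{t=n-\ell}^{n-1}e_t\le C\rho$. By Pinsker's inequality, the two laws are within $C\sqrt\rho$ in total variation.

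In each coordinate direction, two possible values of $Y$ differ by the unit vector. Hence, with probability bounded below, a modified review is a fair coin toss between those two values. Condition on which reviews are such tosses and on the values of the others. A unit shift moves a Binomial$(i,1/2)$ law by at most $C/\sqrt{i+1}$ in total variation. So it moves the modified law of $(Q,U_n)$ by at most $C/\sqrt\ell$. For large $n$, therefore,

$$\Delta_j\le C\sqrt\rho+C|j|/\sqrt\ell\le C\sqrt\rho\qquad\text{whenever }|j|\le2\rho\sqrt n.$$

Let $\zeta^M(q,y)$ be the truncation of $k(q)\cdot(y-ng(q))/\sqrt n$ to $[-M,M]$. Let $u^M(y):=\mathsf E[\zeta^M(Q,y)\mid U_n=y]$, with $u^M(y)=0$ when $\pi(y)=0$. As $M\to\infty$, $u^M(U_n)-u_n\to0$ in $L^2$, uniformly in $n$.

We have $\pi(y)u^M(y)=\int\zeta^M(q,y)\pi(q,y)\,\mathrm dq$ and

$$\pi(y)|u^M(y+j)-u^M(y)|\le M|\pi(y+j)-\pi(y)|+|(\pi u^M)(y+j)-(\pi u^M)(y)|.$$

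Summing over $y$ gives

$$\mathsf E|u^M(U_n+j)-u^M(U_n)|\le2M\Delta_j+C|j|/\sqrt n.$$

Let $h_n$ be the convolution of $x\mapsto u^M(\lfloor\sqrt n\,x\rfloor)$ with a fixed smooth probability density supported in the ball of radius $\rho$. Its derivatives are bounded independently of $n$, and $|h_n|\le M$. For $M\ge1$ and large $n$, the preceding bounds give

$$\mathsf E[(h_n(U_n/\sqrt n)-u^M(U_n))^2]\le CM^2\sqrt\rho.$$

Choose $M$ large and then $\rho$ small. □

**Lemma A.5.** *$u_n\to0$ in $L^2$.*

*Proof.* Take $h_n$ from Lemma A.4 and a smooth, compactly supported $\chi$ with $0\le\chi\le1$. Apply Lemma A.3 to

$$\phi(q,x)=\chi(x)J(q)\big(h\,k(q)\cdot x-h^2/2\big),\qquad h:=h_n(\sqrt n\,g(q)+x).$$

*The right side of (A.6).* Since $\Sigma^{-1}\gamma=Jk$ and $k\cdot\gamma=1$,

$$e^{J(hk\cdot x-h^2/2)}\mathcal N_\Sigma(x)=\mathcal N_\Sigma(x-h\gamma).$$

Convexity of the exponential and $\log y\le y-1$ then give

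$$\log\int e^\phi\mathcal N_\Sigma\le\int\chi(x)\mathcal N_\Sigma(x-h\gamma)\,\mathrm dx-\int\chi\,\mathcal N_\Sigma.\tag{A.8}$$

Extend $g$ smoothly, and $f_Q$ and $\Sigma$ continuously, beyond $[L,H]$. Consider the map

$$(q,x)\mapsto(q',x'),\qquad q'=q+h/\sqrt n,\qquad x'=x+\sqrt n\,(g(q)-g(q')).$$

In the coordinates $(q,y)$ with $y=\sqrt n\,g(q)+x$, it is the shear $(q,y)\mapsto(q+h_n(y)/\sqrt n,y)$. It is therefore a bijection that preserves Lebesgue measure.

Uniformly on $\mathcal A\times\operatorname{supp}\chi$, we have $q'=q+o(1)$ and $x'=x-h\gamma(q)+o(1)$. Consequently

$$f_Q(q)\mathcal N_{\Sigma(q)}(x-h\gamma(q))=f_Q(q')\mathcal N_{\Sigma(q')}(x')+o(1).$$

Changing variables gives

$$\mathsf E\Big[\mathbb 1_{\mathcal A}\int\chi(x)\mathcal N_\Sigma(x-h\gamma)\,\mathrm dx\Big]\le\mathsf P(Q\in\mathcal A)+o(1).$$

By (A.8), the first term on the right of (A.6) is at most $\mathsf E\int(1-\chi)\mathcal N_\Sigma+o(1)$. This expectation is arbitrarily small when $\chi=1$ on a large ball.

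*The left side of (A.6).* At $x=X_n/\sqrt n$ we have $h=h_n(U_n/\sqrt n)$, a function of the display. If $\chi=1$ on a large ball, removing $\chi$ costs arbitrarily little, uniformly in $n$.

Replacing $\mathbb 1_{\{Q\in\mathcal A\}}J(Q)$ by its value at $m_n$ costs $o(1)$, by (A.2) and because $Q$ has no atoms. Make this replacement, condition on $U_n$, and undo the replacement. The left side becomes

$$\mathsf E[\mathbb 1_{\mathcal A}J(hu_n-h^2/2)]+o(1)=\tfrac12\mathsf E\big[\mathbb 1_{\mathcal A}J\big(u_n^2-(u_n-h)^2\big)\big]+o(1).$$

*Conclusion.* Let $n\to\infty$, then $\chi\uparrow1$, and then $\delta\downarrow0$. We obtain

$$\limsup_n\tfrac12\mathsf E[\mathbb 1_{\mathcal A}Ju_n^2]\le\limsup_n\mathcal E_n.$$

Put $\bar u:=\limsup_n\mathsf E[\mathbb 1_{\mathcal A}u_n^2]<\infty$. The reverse Fatou lemma gives

$$\bar u\,\min_{\mathcal A}J\le\frac{4\max_{\mathcal A}\|\beta\|^2}{2\min_{\mathcal A}b+1}\,\bar u.$$

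By (A.3) and uniform continuity, this forces $\bar u=0$ for every sufficiently short closed interval $\mathcal A$. Finitely many such intervals cover $[L,H]$. □

*Proof of Theorems 3.2 and 3.4.* Part (a) follows from the fourth moment in (A.2) and the Borel–Cantelli lemma. By (A.4), (A.5), and Lemma A.5,

$$\sqrt n(m_n-Q)-\frac1{\sqrt n}\sum_{t=1}^{n-1}k^\top\Lambda_t\eta_{t+1}\to0\quad\text{in }L^2.$$

The normalized sum is a martingale with increments bounded by $C/\sqrt n$. Its conditional variances add up, in probability, to $k^\top\Sigma k=1/J$. Multiply by $\sqrt{J(Q)}$ and apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), conditionally on $Q$ lying in any given interval. This proves (b).

Part (c) follows from (b) and the moment bounds (A.2). For the average, $k=1/\gamma$, so $\sqrt n(g^{-1}(U_n/n)-Q)-\zeta_n$ tends to zero in probability and has bounded moments. Together with (A.4) and Lemma A.5, this gives (d). Formula (3.4) is in Lemma A.2. □

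### Proofs of Section 4

Now $g$ is constant, so $X_t$ is observable. By (A.1), $\mathsf E[e^{\nu Q}D_t]\ge ce_t$. Summing and using Lemma A.1, we get

$$c\sum_{t<n}e_t\le\mathsf E[e^{\nu Q}X_n]\le C\sqrt n.\tag{A.9}$$

We first show that the law of the rating rarely has large atoms.

**Lemma A.6.** *Let $\pi_t:=\sum_x\mathsf P(U_t=x)^3$. Then $\sum_{t\le n}\pi_t=o(\sqrt n)$.*

*Proof.* Take three independent markets, labeled $0,1,2$, each with its own quality. Let $y_t:=(X_t^1-X_t^0,\,X_t^2-X_t^0)$, so that $\pi_t=\mathsf P(y_t=0)$. For $\delta\in(0,1/4)$ and $\ell\ge4K$, define on $\mathbb R^2$

$$\rho(y):=(\ell^2+|y|^2)^{1/2},\qquad f(y):=(2y^{(1)}+2y^{(2)}+\rho)\,\rho^{-\delta}.$$

Both partial derivatives of $f$ are at least $(1-4\delta)\rho^{-\delta}>0$. With constants independent of $\delta$ and $\ell$,

$$|\nabla^2f-\rho^{-\delta}\nabla^2\rho|\le C\delta\rho^{-1-\delta},\qquad|\nabla^3f|\le C\rho^{-2-\delta}.$$

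The matrix $\nabla^2\rho$ is positive semidefinite, with trace at least $1/\rho$. The increments of $y_t$ are bounded, and their conditional covariance is at least $c\,\mathrm{Id}$. Choose $\delta$ small and then $\ell$ large. By Taylor's formula, the mean of $f(y_{t+1})-f(y_t)$, given the three qualities and histories, is at least

$$\partial_1f(y_t)\,(D_t^1-D_t^0)+\partial_2f(y_t)\,(D_t^2-D_t^0)+c\rho(y_t)^{-1-\delta}.$$

Multiply by $w:=e^{\nu(Q^1+Q^2-Q^0)}$. Given the three displays, the qualities are independent, and (A.1) gives

$$\mathsf E[e^{\nu Q}D_t\mid U_t]\ge0\ge\mathsf E[e^{-\nu Q}D_t\mid U_t].$$

So the first two terms contribute a nonnegative expectation. Summing over $t$ and using Lemma A.1,

$$c\,\ell^{-1-\delta}\sum_{t<n}\pi_t\le\mathsf E[wf(y_n)]\le C\,\mathsf E[\rho(y_n)^{1-\delta}]\le Cn^{(1-\delta)/2}.\qquad\square$$

The next lemma says that the market sorts products by quality and that large errors are rare. Primes on random variables refer to an independent copy of the market.

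**Lemma A.7.** *Let $\mu_t:=\mathsf E[(Q-m_t)^4]$. Then*

$$\mathsf E[(Q'-Q)_+^2(X_n-X_n')_+]+\sum_{t<n}\mu_t=o(\sqrt n).$$

*Proof.* Put $\Pi:=e^{\nu(Q'-Q)}(Q'-Q)_+^2$ and $\mathcal I_t:=\mathsf E[\Pi(X_t-X_t')_+]$. For $|d|\le K$,

$$(x+d)_+\le x_++d\,\mathbb 1_{\{x\ge0\}}+K\mathbb 1_{\{|x|\le K\}}.$$

Therefore

$$\mathcal I_{t+1}-\mathcal I_t\le\mathsf E[\Pi\,\mathbb 1_{\{X_t\ge X_t'\}}(D_t-D_t')]+K\,\mathsf E[\Pi\,\mathbb 1_{\{|X_t-X_t'|\le K\}}].\tag{A.10}$$

*The first term.* Let $T(q):=\mathsf E[(Q-m_t)\mathbb 1_{\{Q>q\}}\mid U_t]$. This function is nonnegative, nondecreasing up to $m_t$, and nonincreasing afterward. For continuously differentiable $\psi$,

$$\mathsf E[\psi(Q)(Q-m_t)\mid U_t]=\int_L^H\psi'(q)T(q)\,\mathrm dq.\tag{A.11}$$

By (A.1), the derivative of $\Pi\,\omega(Q,m_t)$ with respect to $Q$ is at most $-c(Q'-Q)_+$. Likewise, the derivative of $\Pi\,\omega(Q',m_t')$ with respect to $Q'$ is at least $c(Q'-Q)_+$. Apply (A.11) in each market, conditionally on the other, and exchange the two markets in the term containing $D_t'$. The first term of (A.10) is then at most $-c\,\mathsf E\int T\Gamma$, where

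$$\Gamma(q):=\mathsf E\big[(Q'-q)_+\mathbb 1_{\{X_t'\le X_t\}}+(q-Q')_+\mathbb 1_{\{X_t'\ge X_t\}}\mid U_t\big].$$

Since $f_Q$ is bounded below, for $L\le q_1\le q_2\le H$ we have

$$\Gamma(q_1)+\Gamma(q_2)\ge\mathsf E[\min(Q'-q_1,\,q_2-Q')_+]\ge c(q_2-q_1)^2.$$

Apply this to $q$ and $\tilde q=(q+m_t)/2$, and note that $T(q)\le T(\tilde q)$. By (A.11),

$$\tfrac13\mathsf E[(Q-m_t)^4\mid U_t]=\int(q-m_t)^2T(q)\,\mathrm dq\le C\int\big(T(q)\Gamma(q)+T(\tilde q)\Gamma(\tilde q)\big)\mathrm dq\le3C\int T\Gamma.$$

So the first term of (A.10) is at most $-c\mu_t$.

*The second term.* Two totals that differ by at most $K$ coincide after the next review with probability at least $c$, whatever the qualities. The second term of (A.10) is therefore at most

$$C\,\mathsf E[(Q-Q')^2\mathbb 1_{\{U_{t+1}=U_{t+1}'\}}]=2C\sum_x\mathsf P(U_{t+1}=x)^2\operatorname{Var}(Q\mid U_{t+1}=x)\le2C\sqrt{\pi_{t+1}\mu_{t+1}},$$

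by Cauchy–Schwarz. Combining the two bounds,

$$\mathcal I_{t+1}-\mathcal I_t\le-c\mu_t+\tfrac c2\mu_{t+1}+C\pi_{t+1}.$$

Sum over $t$ and apply Lemma A.6. □

*Proof of Theorem 4.2.* By (A.9), Lemma A.7, and Cauchy–Schwarz,

$$\sum_{t<n}\mathsf E|Q-m_t|^3=o(\sqrt n),\qquad\sum_{t<n}\mathsf E|Q-m_t|=o(n).\tag{A.12}$$

The choice of $\kappa$ gives $|e^{-\kappa x}(A(x)-A(0))-\alpha x|\le C|x|^3$ for $|x|\le H-L$. Since $Q-m_t$ has conditional mean zero,

$$\big|\mathsf E[e^{-\kappa Q}D_t\mid U_t]\big|\le C\,\mathsf E[|Q-m_t|^3\mid U_t].$$

Fix $v\in\mathbb R$. Put $\tau=v/(\sigma\sqrt n)$ and $\chi_t:=\mathsf E[e^{-\kappa Q+\mathrm i\tau X_t}]$. Expanding one step to second order gives

$$\Big|\chi_{t+1}-\Big(1-\frac{v^2}{2n}\Big)\chi_t\Big|\le C\big(|\tau|\,\mathsf E|Q-m_t|^3+\tau^2\,\mathsf E|Q-m_t|+|\tau|^3\big).$$

By (A.12), these errors sum to $o(1)$, so $\chi_n\to e^{-v^2/2}\mathsf E[e^{-\kappa Q}]$. Thus $X_n/(\sigma\sqrt n)$ is asymptotically standard normal under the probability tilted by $e^{-\kappa Q}$.

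Let $(Q,\xi)$ be a subsequential limit in law of $(Q,X_n/(\sigma\sqrt n))$, and let $(Q',\xi')$ be an independent copy. Lemma A.7 and Fatou's lemma give $\mathsf E[(Q'-Q)_+^2(\xi-\xi')_+]=0$. Hence $Q$ and $\xi$ are comonotone.

Under the tilted law their distribution functions are $\tilde F$ and $\Phi$, both continuous. It follows that $\xi=Z(Q)$. By the continuous mapping theorem, $X_n/(\sigma\sqrt n)-Z(Q)\to0$ in probability, and the moment bounds of Lemma A.1 give (4.1). Since $Z^{-1}(X_n/(\sigma\sqrt n))$ is observable and consistent, $e_n\to0$.

Finally, let $\psi(q):=\int_0^qe^{-\kappa x}\mathrm dx$, so that $\psi'+\kappa\psi=1$. Taylor's formula gives

$$\big|\psi(Q)D_t-\alpha\psi(m_t)(Q-m_t)-\alpha(Q-m_t)^2\big|\le C|Q-m_t|^3.$$

Take expectations and sum. By (A.12) and (4.1),

$$\alpha\sum_{t<n}e_t=\mathsf E[\psi(Q)X_n]+o(\sqrt n)=\sigma\sqrt n\,\mathsf E[\psi(Q)Z(Q)]+o(\sqrt n).$$

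We have $(\varphi\circ Z)'=-Z\tilde F'$ and $(\psi e^{\kappa q})'=e^{\kappa q}$, and $\varphi\circ Z$ vanishes at $L$ and $H$. Integration by parts gives

$$\mathsf E[\psi(Q)Z(Q)]=\mathsf E[e^{-\kappa Q}]\int_L^He^{\kappa q}\varphi(Z(q))\,\mathrm dq,$$

which proves (4.2). □

### Proofs of Section 5

*Proof of Corollary 5.2.* The envelope theorem and the first order condition give $W'(m)=\bar F_\Theta(\theta(m))$ and $W''/W'=(1-p')/p$. Expand $W(Q)$ around $m_t$. The linear term has mean zero, so the $t$-th summand of $\mathcal L_n$ differs from

$$\mathsf E\Big[\frac{1-p'(Q)}{2p(Q)}(Q-m_t)^2\Big]$$

by at most $C\,\mathsf E|Q-m_t|^3$. Part (a) follows from Theorem 3.2(c) and (A.2). In part (b) the myopic price is $1/\lambda\ge H$, so Assumption 4.1 holds, and the claim follows from (4.2) and (A.12). With the ordered history, the $t$-th summand lies between two positive multiples of $e_t$, and Proposition 3.1 applies. □
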